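# Three-Receiver Less Noisy Broadcast Channels with Side Information: Superposition Coding Can Fail When the Weakest Receiver Is Uninformed

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the three-receiver less noisy broadcast channel (BC) with finite alphabets and private messages. Side information (SI) is known non-causally to the transmitter and to the two stronger receivers, but not to the weakest one. Hajizadeh and Hodtani treated this model when both stronger receivers are deterministic, and we ask how far that assumption can be relaxed. We prove that superposition coding with Gel'fand-Pinsker binning achieves the capacity region whenever at least one of the three pairs of receivers is degraded. In particular, one deterministic receiver is enough. Our main result is that the less noisy order alone is not enough: we construct a channel on which coding over two letters strictly beats the single-letter superposition region, for auxiliary alphabets of any size. Hence the theorem of Nair and Wang, which extends to channels with SI when all receivers are informed, does not extend when the weakest receiver is uninformed.

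## I. INTRODUCTION

BCs were introduced by Cover [1]. Körner and Marton [2] defined the less noisy order and proved that superposition coding is optimal for two receivers so ordered. Nair and Wang [3] proved the same for three receivers. In these results the less noisy order is as useful as the stronger assumption of degradedness.

Gel'fand and Pinsker [4] found the capacity of a channel with non-causal SI at the transmitter. Steinberg [5] combined their binning with superposition coding and obtained the capacity region of the two-receiver degraded BC when the stronger receiver also knows the SI. Two-receiver channels with a deterministic receiver were solved by Farsani and Marvasti [6] in the degraded case and by Lapidoth and Wang [7] in general, for private messages.

Hajizadeh and Hodtani [8] added SI to the three-receiver less noisy BC. They showed that the theorem of [3] survives when all three receivers are informed [8, Theorem 4]; see also [9]. For an uninformed weakest receiver they stated capacity results only when both stronger receivers are deterministic [8, Propositions 3.4 and 3.5]. In view of [3] and [5], one would expect determinism to be unnecessary.

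In this paper we show that it can be weakened considerably, but not removed. Theorem 1 proves that superposition coding with binning is optimal if any one pair of receivers is degraded. Theorem 2, the main result, gives a less noisy channel on which its single-letter region is strictly smaller than the capacity region. To our knowledge both results are new.

Superposition coding is known to be suboptimal for three receivers under the weaker more capable order [10], and for a three-receiver BC with two degraded message sets [11]. Marton's region was recently shown to be suboptimal for general two-receiver BCs [12]. None of these examples is a less noisy chain with private messages. As in [11] and [12], we compare a two-letter code with the single-letter region. As in [12], we use mixtures of channels revealed to the receiver to penalize unwanted input distributions.

Section II contains definitions and preliminary lemmas. Section III treats channels with a degraded pair, Section IV gives the counterexample, and Section V concludes.

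## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

All alphabets are finite and logarithms are natural. The channel has input $X$, outputs $Y_1,Y_2,Y_3$ and an i.i.d. state $S\sim p(s)$, and it is memoryless. We write $S_i^n=(S_i,\dots,S_n)$.

***Definition 1:*** An output $Y'$ is *degraded* from $Y$ if $p(y'|x,s)=\sum_y p(y|x,s)w(y'|y,s)$ for some channel $w$. An output is *deterministic* if it is a function of $(X,S)$.

***Definition 2:*** As in [8], $Y$ is *less noisy* than $Y'$, written $Y\succeq Y'$, if $I(U;Y|S=s)\ge I(U;Y'|S=s)$ for every $s$ and every $p(u,x|s)$. The BC is less noisy if $Y_1\succeq Y_2\succeq Y_3$.

***Definition 3:*** The encoder maps three independent uniform messages $M_1,M_2,M_3$ and $S^n$ to $X^n$. For $k=1,2$, receiver $k$ estimates $M_k$ from $(Y_k^n,S^n)$. Receiver 3 estimates $M_3$ from $Y_3^n$ alone. The capacity region $\mathcal C$ is the closure of the set of rate triples achievable with vanishing average error probability.

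***Definition 4:*** The *superposition region* $\mathcal R$ is the closure of the set of nonnegative triples satisfying

$$
\begin{aligned}
R_1&\le I(X;Y_1|U,V,S)\\
R_2&\le I(V;Y_2|U,S)\\
R_3&\le I(U;Y_3)-I(U;S)
\end{aligned}\tag{1}
$$

for some $p(s)p(u,v,x|s)$, where $U$ and $V$ have arbitrary finite alphabets.

### B. Preliminaries

The first lemma is the inequality of [3], with SI added as in [8].

***Lemma 1:*** Let $Y\succeq Y'$, and let $(\Theta,\Omega)\to(X^k,S^k)\to(Y^k,Y'^k)$ be a Markov chain. Then

$$H(\Theta|\Omega,S^k,Y^k)\le H(\Theta|\Omega,S^k,Y'^k).$$

*Proof:* Replace $Y_j$ by $Y'_j$ for one index $j$ at a time. At step $j$, apply Definition 2 conditionally on each value of $(\Omega,S^k,Y'^{j-1},Y_{j+1}^k)$. ∎

In particular, two uses of a less noisy BC form a less noisy BC.

***Lemma 2:*** For a less noisy BC, $\mathcal R$ does not change if the first inequality of (1) is replaced by

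$$R_1+R_2\le I(V;Y_2|U,S)+I(X;Y_1|U,V,S).\tag{2}$$

*Proof:* Clearly (1) implies (2). Conversely, write $R_2=\alpha I(V;Y_2|U,S)$ with $\alpha\in[0,1]$, and erase $V$ independently with probability $1-\alpha$. The second bound in (1) becomes $R_2$. Since $Y_1\succeq Y_2$, the first bound grows by $(1-\alpha)I(V;Y_1|U,S)\ge(1-\alpha)I(V;Y_2|U,S)$. ∎

The remaining lemmas are used in Section IV. The *bias* of a bit $B$ is $z=\mathbb E(-1)^B$. Its entropy is $\ln2-\psi(z)$, where

$$\psi(z)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}.$$

Put $c(z)=\psi(z)-4\psi(z/2)$. The quadratic terms cancel and all other coefficients are nonnegative. Hence $c$ is even and convex, and on $[-1,1]$

$$\psi(z)\le z^2,\qquad z^4/16\le c(z)\le z^4.\tag{3}$$

For $T$ with values in a set of size $m$ and $0<t<1$, let $N_t$ equal $T$ with probability $t$ and an independent uniform symbol otherwise. We abbreviate $N=N_{1/2}$. The next lemma uses the concavity criterion of van Dijk [13].

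***Lemma 3:***

(a) Let $E\sim\mathrm{Bern}(1/4)$ be independent of $(U,B)$. Then $I(U;B)\ge4I(U;B\oplus E)$.

(b) For every $p(u,t)$, we have $I(U;N_t)\ge2t^2I(U;N)$ and $\ln m-H(N_t)\ge2t^2(\ln m-H(N))$.

*Proof:* (a) The function $H(B)-4H(B\oplus E)=-3\ln2-c(z)$ is concave in the law of $B$. Apply Jensen's inequality.

(b) Let $p$ be the law of $T$. The second derivative of $H(N_t)-2t^2H(N)$ in a direction $v$ is

$$-\sum_\nu\frac{t^2v_\nu^2}{tp_\nu+(1-t)/m}+\sum_\nu\frac{t^2v_\nu^2}{p_\nu+1/m}\le0.$$

So the function is concave, which gives the first claim. It is also symmetric, hence largest at the uniform law, which gives the second. ∎

***Lemma 4:*** Let $A$ have pmf $p$, let $Q\ge4$ and $b=\ln Q$, and let $g$ be an independent, uniformly random function from the alphabet of $A$ to $\mathbb Z_Q$. Put $\hat A=A$ if $p(A)\ge1/Q$ and $\hat A=*$ otherwise. Put $\rho=\Pr(\hat A=*)$. Then

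$$\rho b\le2H(g(A)|g),\qquad H(\hat A)\le2H(g(A)|g)+1/Q.$$

*Proof:* Let $\eta=\mathbb E\min\{-\ln p(A),b\}$. Then $\rho b\le\eta$ and $H(\hat A)=\eta+\rho\ln\frac1{Q\rho}\le\eta+1/Q$. By Jensen's inequality over $g$,

$$H(g(A)|g)\ge-\mathbb E\ln\Big(p(A)+\frac{1-p(A)}Q\Big).$$

The right side is at least $\eta/2$ provided that $x+(1-x)/Q\le\max\{x,1/Q\}^{1/2}$ on $[0,1]$. For $x\le1/Q$ this follows from $2/Q\le Q^{-1/2}$. For $x\ge1/Q$ it follows from $(1-x)/Q\le(1-\sqrt x)\,2/Q\le(1-\sqrt x)\sqrt x$. ∎

## III. LESS NOISY BROADCAST CHANNELS WITH A DEGRADED PAIR

***Theorem 1:*** For every three-receiver less noisy BC with SI as in Definition 3, $\mathcal R\subseteq\mathcal C$. If in addition $Y_k$ is degraded from $Y_j$ for at least one pair $j<k$, then $\mathcal C=\mathcal R$.

***Corollary 1.1:*** If any one receiver of the less noisy BC is deterministic, then $\mathcal C=\mathcal R$.

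Indeed, let $Y\succeq Y'$ and fix $s$. If $Y$ is deterministic, two inputs with the same value of $Y$ must give the same law of $Y'$. If $Y'$ is deterministic, taking $U=Y'$ and an input of full support shows that $Y$ determines $Y'$. In both cases $Y'$ is degraded from $Y$.

***Corollary 1.2:*** If $Y_1$ and $Y_2$ are both deterministic, then $\mathcal C$ is described by

$$R_2\le H(Y_2|U,S),\qquad R_1+R_2\le H(Y_1|U,S),\qquad R_3\le I(U;Y_3)-I(U;S).$$

This follows from Lemma 2, since $V=Y_2$ maximizes both bounds that involve $V$. It is the setting of [8, Proposition 3.5]. The bound $R_1\le H(Y_1|Y_2,S)$ printed there should be replaced by the sum bound above, since it forces $R_1=0$ when $Y_1=Y_2=X$.

***Proof of Theorem 1:***

*Achievability:* We add one layer to the informed-decoder scheme of [5]. Use a Gel'fand-Pinsker codebook for $M_3$ with binning rate $R_3'>I(U;S)$ and $R_3+R_3'<I(U;Y_3)$. Receivers 1 and 2 also recover the chosen $u^n$, because $I(U;Y_k,S)\ge I(U;Y_3,S)\ge I(U;Y_3)$.

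For each $(u^n,s^n)$, draw cloud centers for $M_2$ from $p(v|u,s)$ and satellites for $M_1$ from $p(x|u,v,s)$. The first two bounds of (1), together with $I(V;Y_1|U,S)\ge I(V;Y_2|U,S)$, allow successive decoding. The covering and packing lemmas [15] complete the argument.

*Converse:* Since $\mathcal C$ depends only on the marginal channels, we take the degraded pair to be physically degraded given $S$. We omit the $o(n)$ terms from Fano's inequality. Put

$$U_i=(M_3,Y_3^{i-1},S_{i+1}^n),\qquad M=(M_2,M_3,S^n).$$

The converse of [4] gives $nR_3\le\sum_i[I(U_i;Y_{3i})-I(U_i;S_i)]$. By Lemma 1,

$$H(Y_2^n|M_3,S^n)\le\sum_iH(Y_{2i}|M_3,S^n,Y_3^{i-1})\le\sum_iH(Y_{2i}|U_i,S_i).\tag{4}$$

Fano's inequality gives

$$nR_2\le H(Y_2^n|M_3,S^n)-H(Y_2^n|M),\qquad nR_1\le I(X^n;Y_1^n|M).\tag{5}$$

*Case 1: $Y_3$ is degraded from $Y_j$, where $j=1$ or $2$.* This case adapts the interleaving argument of [3]. Let $V_i=(M_2,S^{i-1},Y_j^{i-1})$. By degradedness, $H(Y_{ki}|U_i,V_i,S_i)=H(Y_{ki}|M,Y_j^{i-1})$ for $k=1,2$. Since $Y_1\succeq Y_j\succeq Y_2$, Lemma 1 gives

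$$H(Y_2^n|M)\ge\sum_iH(Y_{2i}|U_i,V_i,S_i),\tag{6}$$

$$H(Y_1^n|M)\le\sum_iH(Y_{1i}|U_i,V_i,S_i).$$

With (4) and (5), we get $nR_2\le\sum_iI(V_i;Y_{2i}|U_i,S_i)$ and $nR_1\le\sum_iI(X_i;Y_{1i}|U_i,V_i,S_i)$.

*Case 2: $Y_2$ is degraded from $Y_1$.* Here we use the future of $Y_2$, and let $V_i=(M_2,S^{i-1},Y_{2,i+1}^n)$. The chain rule in reverse order gives (6), so the bound on $R_2$ is as before. By Lemma 1,

$$H(Y_{1i}|M,Y_1^{i-1},Y_2^n)\le H(Y_{1i}|M,Y_1^{i-1},Y_{2,i}^n)\le H(Y_{1i}|M,Y_3^{i-1},Y_{2,i}^n).$$

The last term equals $H(Y_{1i}|Y_{2i},U_i,V_i,S_i)$. Adding the two bounds in (5) and using (4),

$$
\begin{aligned}
n(R_1+R_2)&\le I(X^n;Y_2^n|M_3,S^n)+I(X^n;Y_1^n|Y_2^n,M)\\
&\le\sum_i\big[I(X_i;Y_{2i}|U_i,S_i)+I(X_i;Y_{1i}|Y_{2i},U_i,V_i,S_i)\big]\\
&=\sum_i\big[I(V_i;Y_{2i}|U_i,S_i)+I(X_i;Y_{1i}|U_i,V_i,S_i)\big],
\end{aligned}
$$

where the equality uses degradedness.

In both cases $(U_i,V_i)\to(X_i,S_i)\to(Y_{1i},Y_{2i},Y_{3i})$ is a Markov chain. Include a uniform time index in $U$, and apply Lemma 2 in Case 2. ∎

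## IV. A LESS NOISY BROADCAST CHANNEL ON WHICH SUPERPOSITION CODING FAILS

***Theorem 2:*** There is a three-receiver less noisy BC with finite alphabets, and with SI as in Definition 3, for which $\mathcal R\subsetneq\mathcal C$. Its state is uniform and affects only the channel to receiver 3.

The idea is as follows. Receiver 3 occasionally sees a symbol hidden by a mask, which depends on the state, on an input $A$ and on a noisy copy of an input $T$. Two channel uses can share a mask if they have the same $T$ and each carries the other's state in $A$. A single-letter code can imitate this only by letting $U$ sometimes predict $T$ well.

Receivers 1 and 2 are designed so that a prediction of $T$ costs roughly the fourth power of its accuracy. The two-letter code pays this price only for what these two receivers learn about $T$ from the other use. They see frequent weak hints about $T$, which makes them less noisy than receiver 3 but costs almost nothing at fourth order.

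### A. The channel

Fix the constants

$$K=3360,\qquad\Gamma=16K^3(12K)^4,\qquad\Lambda=10+256K\Gamma,$$

$$\varepsilon=\frac1{64\Gamma\Lambda},\qquad\mu=1+\varepsilon,\qquad t_1^2=\frac1{64\Gamma},\qquad t_2^2=\varepsilon.$$

We will compare the two regions through the weighted sum $R_1+\mu R_2+\Lambda R_3$. For a large integer $r$, put

$$m=2^r,\qquad Q=2^{r^2},\qquad q=Q^K,\qquad b=\ln Q,\qquad\gamma=\ln q=Kb,$$

$$\phi=r^{-3},\qquad\phi_1=\frac{\phi}{2t_1^2},\qquad\phi_2=\frac{\Lambda\phi}{2t_2^2},\qquad\theta=\Gamma\Lambda\phi\gamma.$$

All asymptotic notation refers to $r\to\infty$. The numbers $\phi,\phi_1,\phi_2,\theta$ tend to zero. The gain will have order $\phi^2\gamma$, a constant times $r^{-4}$. Each of $1/m$, $1/Q$ and $\phi^2\ln m$ is $o(\phi^2\gamma)$.

The mask comes from a symmetric version of the list recovery property of random codes [14].

***Lemma 5:*** For $r\ge2$ there are symmetric functions $F_\nu:\mathbb Z_{q^2}\times\mathbb Z_{q^2}\to\mathbb Z_q$, indexed by $\nu\in\mathbb F_2^r$, with the following property. For any sets $L_\nu\subseteq\mathbb Z_q$ of size at most $q/Q$, there is a set $\mathcal E\subseteq\mathbb Z_{q^2}$ with $|\mathcal E|\le q$ such that

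$$|\{\nu:w+F_\nu(x,y)\in L_\nu\}|<12K\quad\text{for all }x\notin\mathcal E,\ y\in\mathbb Z_{q^2},\ w\in\mathbb Z_q.\tag{7}$$

*Proof:* Draw the values independently and uniformly, one for each $\nu$ and each unordered pair $\{x,y\}$, with $x=y$ allowed. It suffices to consider sets of size exactly $q/Q$. Fix such sets, and call a pair *bad* if the inequality in (7) fails for some $w$.

Different pairs are bad independently. Since $m\le\sqrt Q$, each is bad with probability at most $q(m/Q)^{12K}\le q^{-5}$. There are at most $q^4$ pairs, so the probability that $k=mq/Q+1$ of them are bad is at most $q^{-k}$. There are at most $q^{mq/Q}=q^{k-1}$ choices of the sets. Hence some choice of the functions has at most $mq/Q$ bad pairs for every choice of the sets. Let $\mathcal E$ consist of the members of the bad pairs. Then $|\mathcal E|\le2mq/Q\le q$. ∎

Let $\mathcal G=\mathbb Z_q\times\mathbb Z_{q^2}$, so that $\ln|\mathcal G|=3\gamma$. The state $S=(S',S'')$ is uniform on $\mathcal G$. The input is

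$$X=(A,T,Z,W,W_0)\in\mathcal G\times\mathbb F_2^r\times\mathbb Z_Q\times\mathcal G\times\mathbb F_2,\qquad A=(A',A'').$$

Define

$$f_\nu(S,A)=S'+A'+F_\nu(S'',A'')\in\mathbb Z_q.$$

At each use, the channel independently draws a uniform function $g:\mathcal G\to\mathbb Z_Q$, a uniform nonzero linear map $h:\mathbb F_2^r\to\mathbb F_2$, a bit $E\sim\mathrm{Bern}(1/4)$, and the noise in the copies $N,N_{t_1},N_{t_2}$ of $T$. Put $B=h(T)\oplus W_0$.

Each receiver is shown one of the following *views*, together with its number. The view is chosen independently of everything else, with the probabilities listed.

| View | Content | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|---|
| 1 | $Z$ | $10\mu\phi$ | $10\phi$ | $10\phi$ |
| 2 | $(g,\ g(A)+Z)$ | $10\mu\phi$ | $10\phi$ | $10\phi$ |
| 3 | $(A,\ N_{t_1})$ | $\mu\phi_1$ | $\phi_1$ | 0 |
| 4 | $N_{t_2}$ | $\mu\phi_2$ | $\phi_2$ | 0 |
| 5 | $(W,\ W_0)$ | $1/4$ | $1/4$ | 0 |
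| 6 | $A+W$ | $1/4$ | $1/4$ | 0 |
| 7 | $(h,\ B)$ | $\theta$ | 0 | 0 |
| 8 | $(h,\ B\oplus E)$ | 0 | $4\theta/\mu$ | 0 |
| 9 | $(N,\ f_N(S,A))$ | 0 | 0 | $\phi$ |
| 10 | $S$ | 0 | 0 | $1-21\phi$ |
| 11 | nothing | remainder | remainder | 0 |

We take $r$ large enough that each column is a probability distribution and $\theta\le\varepsilon/4$. A mutual information with an output is then the weighted sum of the mutual informations with its views.

*The channel is less noisy.* Fix $S=s$ and any law of $(U,X)$. Receiver 1 sees each of views 1–6 at least as often as receiver 2. Lemma 3(a) gives $\theta I(U;B|h)\ge(4\theta/\mu)I(U;B\oplus E|h)$. Hence $Y_1\succeq Y_2$.

Receivers 2 and 3 see views 1 and 2 equally often, and view 10 is constant. By Lemma 3(b) and $\phi_1\ge\phi$,

$$\phi_1I(U;A,N_{t_1})\ge\phi I(U;A)+\phi I(U;N|A)\ge\phi I(U;N,f_N(s,A)).$$

Hence $Y_2\succeq Y_3$.

Let $C_t=\ln m-H(N_t|T)$, which does not depend on the law of $T$. Define

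$$J=\phi_1C_{t_1}+\phi_2C_{t_2}+\frac{6\gamma+\ln2}4+\frac{4\theta}\mu\big(\ln2-H(E)\big),$$

$$c_0=4H(E)-3\ln2,\qquad\beta=\mu J+\theta c_0+20\Lambda\phi b.$$

Theorem 2 follows from the next two propositions by taking $r$ large.

***Proposition 2.1:*** $\max_{\mathcal R}(R_1+\mu R_2+\Lambda R_3)\le\beta+o(\phi^2\gamma)$.

***Proposition 2.2:*** $\max_{\mathcal C}(R_1+\mu R_2+\Lambda R_3)\ge\beta+\Lambda\phi^2\gamma/32-o(\phi^2\gamma)$.

### B. Upper bound on the superposition region

We first bound how far view 9 can be from uniform. For an arbitrary joint law of $(S,X)$, in which $S$ need not be uniform, define the nonnegative quantities

$$d=3\gamma-H(S),\qquad\tau=\ln m-H(N|S),\qquad\Pi=H(Z)+H(g(A)+Z|g),$$

and the random variable $\pi=\max_\nu\Pr(T=\nu|S,A)$.

***Lemma 6:*** For every joint law of $(S,X)$,

$$H(A)\le8K\Pi+1/Q,\tag{8}$$

$$\ln m+\gamma-H(N,f_N(S,A))\le d+\tau+8\Pi+\frac1Q+\frac{\Gamma\gamma}{16}\,\mathbb E\pi^4.\tag{9}$$

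*Proof:* Since $H(g(A)|g)\le\Pi$, Lemma 4 gives

$$\rho b\le2\Pi,\qquad H(\hat A)\le2\Pi+1/Q.\tag{10}$$

Now (8) follows from $H(A)\le H(\hat A)+3\gamma\rho$ and $\gamma=Kb$.

For (9), write $Y=f_N(S,A)$. For each value $a$ of $\hat A$, put

$$\delta_a=\ln m+\gamma-H(N,Y|\hat A=a),\qquad d_a=\ln m+3\gamma-H(N,S|\hat A=a).$$

If $a\ne*$, then $A$ is fixed and $(N,Y,S'')$ determines $(N,S)$. Since $S''$ has entropy at most $2\gamma$, we get $\delta_a\le d_a$.

Now condition on $\hat A=*$. Let $L_\nu=\{y:\Pr(Y=y|N=\nu,*)>Q/q\}$, so that $|L_\nu|\le q/Q$. Let $\mathcal E$ be given by Lemma 5. Then

$$\gamma-H(Y|N,*)\le b+\gamma\Pr(Y\in L_N|*).$$

The event $\hat A=*$ depends only on $A$, and $\Pr(N=\nu|S,A)\le\pi$ for every $\nu$. Therefore (7) gives

$$\Pr(Y\in L_N|*)\le\Pr(S''\in\mathcal E|*)+12K\,\mathbb E[\pi|*].$$

For the first term, $|\mathcal E|\le q$ implies

$$\gamma\Pr(S''\in\mathcal E|*)\le\ln2+2\gamma-H(S''|*).$$

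For the second, apply $x\le1/K+K^3x^4$ to $x=12K\pi$ to get

$$12K\gamma\pi\le b+\Gamma\gamma\pi^4/16.$$

Subadditivity of entropy gives $\ln m-H(N|*)+2\gamma-H(S''|*)\le d_*$. Combining these bounds with $\ln2\le b$,

$$\delta_*\le d_*+3b+\frac{\Gamma\gamma}{16}\,\mathbb E[\pi^4|*].$$

The left side of (9) is at most $\mathbb E\delta_{\hat A}$, and $\mathbb Ed_{\hat A}\le d+\tau+H(\hat A)$. So the left side of (9) is at most

$$d+\tau+H(\hat A)+3\rho b+\frac{\Gamma\gamma}{16}\,\mathbb E\pi^4,$$

and (10) finishes the proof. ∎

***Proof of Proposition 2.1:*** Fix any $p(u,v,x|s)$. We apply Lemma 6 conditionally on each value of $U$. From here on, $d,\tau,\Pi$ denote the averages over $U$, and $\pi=\max_\nu\Pr(T=\nu|U,S,A)$. Since $S$ is uniform, $d=I(U;S)$.

Put $\Omega=(U,V,S)$. By (1),

$$
\begin{aligned}
R_1+\mu R_2+\Lambda R_3\le{}&\Lambda\big[I(U;Y_3)-I(U;S)\big]+\mu I(X;Y_2|U,S)\\
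&+\big[I(X;Y_1|\Omega)-\mu I(X;Y_2|\Omega)\big].
\end{aligned}\tag{11}
$$

We bound the three terms in turn.

*First term.* Views 1 and 2 contribute at most $10\phi(2b-\Pi)$ to $I(U;Y_3)$. View 10 contributes $(1-21\phi)d$. View 9 contributes at most $\phi$ times the right side of (9). Hence

$$\Lambda\big[I(U;Y_3)-I(U;S)\big]\le20\Lambda\phi b+\Lambda\phi(\tau-2\Pi)+\frac\theta{16}\mathbb E\pi^4+\frac{\Lambda\phi}Q.\tag{12}$$

*Second term.* The contributions to $I(X;Y_2|U,S)$ are bounded as follows.

- Views 1 and 2 give at most $10\phi\Pi$.
- By (8), view 3 gives at most $\phi_1(8K\Pi+1/Q+C_{t_1})$.
- By Lemma 3(b), view 4 gives at most $\phi_2(C_{t_2}-2t_2^2\tau)$.
- Views 5, 6 and 8 give at most the last two terms of $J$.

We have $10\phi+8K\phi_1=\Lambda\phi$, $2t_2^2\phi_2=\Lambda\phi$ and $1\le\mu\le2$. Hence

$$\mu I(X;Y_2|U,S)\le\mu J+\Lambda\phi(2\Pi-\tau)+\frac{2\phi_1}Q.\tag{13}$$

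*Third term.* Views 1–4 cancel. Views 5 and 6 contribute

$$-\frac\varepsilon4\big[H(W,W_0|\Omega)+H(A+W|\Omega)\big]\le-\theta H(A,W_0|\Omega).$$

Views 7 and 8 contribute

$$\theta\big[H(B|h,\Omega)-4H(B\oplus E|h,\Omega)+4H(E)\big].$$

Add $(A,W_0)$ to the conditioning in both entropies. This lowers the first by at most $H(A,W_0|\Omega)$ and does not raise the second. So the third term is at most $\theta[c_0-\mathbb Ec(z)]$, where $z$ is the bias of $h(T)$ given $(h,\Omega,A,W_0)$.

By convexity of $c$, we may replace $z$ by the bias $z_h$ of $h(T)$ given only $(h,U,S,A)$. Let $p$ be the law of $T$ given $(U,S,A)$. Summing over all $m$ linear maps, including zero, Parseval's identity gives

$$\frac1m\sum_hz_h^4\ge\Big(\frac1m\sum_hz_h^2\Big)^2=\Big(\sum_\nu p_\nu^2\Big)^2\ge\pi^4.$$

So the average of $z_h^4$ over nonzero $h$ is at least $\pi^4-1/m$. By (3),

$$I(X;Y_1|\Omega)-\mu I(X;Y_2|\Omega)\le\theta c_0-\frac\theta{16}\mathbb E\pi^4+\frac\theta{16m}.\tag{14}$$

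When (12), (13) and (14) are added, the terms in $\tau$, $\Pi$ and $\pi$ cancel. Thus (11) is at most

$$\beta+\frac{\Lambda\phi+2\phi_1}Q+\frac\theta{16m}=\beta+o(\phi^2\gamma),$$

uniformly in $p(u,v,x|s)$. ∎

### C. The two-letter code

***Proof of Proposition 2.2:*** Two channel uses form a less noisy BC, so the inner bound of Theorem 1 applies to them. A tilde marks the second use.

Let $D\in\mathbb Z_q$ and $Z,\tilde Z,T,W,W_0,\tilde W,\tilde W_0$ be uniform, mutually independent and independent of $(S,\tilde S)$. Set

$$U=(D,Z,\tilde Z),\qquad V=(W,W_0,\tilde W,\tilde W_0),$$

$$A=\tilde S+(D,0),\qquad\tilde A=S,\qquad\tilde T=T.$$

Let $\Xi=(U,S,\tilde S)$. Since $U$ is independent of the states, the following rates per channel use are achievable:

$$2R_1=I(X,\tilde X;Y_1,\tilde Y_1|\Xi,V),\qquad2R_2=I(V;Y_2,\tilde Y_2|\Xi),\qquad2R_3=I(U;Y_3,\tilde Y_3).$$

*Receiver 3.* By the symmetry of $F_\nu$,

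$$f_\nu(S,A)-f_\nu(\tilde S,\tilde A)=D\quad\text{for every }\nu.$$

With probability at least $\phi^2/4$, both uses show view 9 and $N=\tilde N$. In that event the outputs determine $D$.

Given $D$, the outputs determine $Z$ if the first use shows view 1. They also determine $Z$ if the first use shows view 2 and the second shows view 10. These events have total probability $10\phi+10\phi(1-21\phi)$, and the same holds for $\tilde Z$. By the chain rule and the independence of $D,Z,\tilde Z$,

$$2R_3\ge\frac{\phi^2\gamma}4+40\phi b-420\phi^2b=40\phi b+\frac{\phi^2\gamma}8.\tag{15}$$

*Receivers 1 and 2.* Given $\Xi$, the inputs $A$ and $Z$ are constant, and $(T,W,W_0)$ is uniform. Therefore

$$I(X;Y_2|\Xi)=J,\qquad I(X;Y_1|\Xi,V)-\mu I(X;Y_2|\Xi,V)=\theta c_0,$$

and likewise for the second use. Memorylessness gives $I(X,\tilde X;Y,\tilde Y)=I(X;Y)+I(\tilde X;\tilde Y)-I(Y;\tilde Y)$ under either conditioning. Hence

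$$2R_1+2\mu R_2=2\mu J+2\theta c_0-\mu\Delta_0-(\Delta_1-\mu\Delta_2),\tag{16}$$

where $\Delta_0=I(Y_2;\tilde Y_2|\Xi)$ and $\Delta_k=I(Y_k;\tilde Y_k|\Xi,V)$ for $k=1,2$. Each of these is a weighted sum over pairs of views.

Given $\Xi$, views 1 and 2 are independent of the other use. So are views 5, 6 and 8, because $W$ and $W_0$ are fresh and uniform. Only views 3 and 4 remain, and

$$\Delta_0\le(\phi_1+\phi_2)^2\ln m=o(\phi^2\gamma).$$

Given $(\Xi,V)$, only $T$ is random in the input, so only views 3, 4, 7 and 8 matter. There are three kinds of pairs in $\Delta_1$.

- Pairs from views 3 and 4 contribute at most $\mu^2(\phi_1+\phi_2)^2\ln m=o(\phi^2\gamma)$.
- Two copies of view 7 contribute $\theta^2\ln2/(m-1)=o(\phi^2\gamma)$, since distinct nonzero linear maps of $T$ are independent.
- Given $N_t$ and $h$, the bit $h(T)$ has bias $\pm t$. So the mutual information between $N_t$ and view 7 is $\psi(t)$.

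In the same way, the mutual information between $N_t$ and view 8 is $\psi(t/2)$. Keeping only these pairs in $\Delta_2$, we obtain

$$\Delta_1\le2\mu\theta\sum_{i=1}^2\phi_i\psi(t_i)+o(\phi^2\gamma),\qquad\mu\Delta_2\ge8\theta\sum_{i=1}^2\phi_i\psi(t_i/2).$$

By (3), $\mu\psi(t)-4\psi(t/2)=\varepsilon\psi(t)+c(t)\le t^2(\varepsilon+t^2)$. Since $2\phi_1t_1^2=\phi$ and $2\phi_2t_2^2=\Lambda\phi$,

$$\Delta_1-\mu\Delta_2\le\theta\phi\big[\varepsilon+t_1^2+\Lambda\varepsilon+\Lambda t_2^2\big]+o(\phi^2\gamma).$$

Each of the four terms in the bracket is at most $1/(64\Gamma)$, and $\theta\phi=\Gamma\Lambda\phi^2\gamma$. Hence

$$\Delta_1-\mu\Delta_2\le\frac{\Lambda\phi^2\gamma}{16}+o(\phi^2\gamma).\tag{17}$$

Combining (15), (16) and (17),

$$2(R_1+\mu R_2+\Lambda R_3)\ge2\beta+\frac{\Lambda\phi^2\gamma}8-\frac{\Lambda\phi^2\gamma}{16}-o(\phi^2\gamma).$$

This proves Proposition 2.2, and with it Theorem 2. ∎

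***Remark 2.1:*** The example is minimal in three senses.

1. If the SI is also given to receiver 3, superposition coding is optimal [8, Theorem 4].
2. If any one receiver is deleted, superposition coding is optimal. This follows from Theorem 1 by taking $Y_1=Y_2$ or by making $Y_3$ constant.
3. By Theorem 1 and Corollary 1.1, no such example can contain a degraded pair or a deterministic receiver.

***Remark 2.2:*** The alphabets are very large and the gap we prove is very small; we have not optimized either. We do not determine the capacity region of this channel.

## V. CONCLUSION

We considered the three-receiver less noisy BC with non-causal SI at the transmitter and at the two stronger receivers. Superposition coding with Gel'fand-Pinsker binning is optimal as soon as one pair of receivers is degraded, which covers every channel with at least one deterministic receiver. Under the less noisy order alone, its single-letter region can be strictly smaller than the capacity region. Thus the less noisy and degraded orders, which lead to the same formula when all receivers are informed, no longer do so when the weakest receiver is uninformed.

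## REFERENCES

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory* (Keszthely, 1975), pp. 411–423.

[3] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011. See also arXiv:1001.1799.

[4] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[5] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] R. K. Farsani and F. Marvasti, "Capacity bounds for multiuser channels with non-causal channel state information at the transmitters," arXiv:1102.3410, 2011.

[7] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144, 2011.

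[8] S. Hajizadeh and G. A. Hodtani, "Three-receiver broadcast channels with side information," arXiv:1212.3844, 2012.

[9] S. Bahrami and G. A. Hodtani, "Capacity bounds and a certain capacity region for special three-receiver broadcast channels with side information," arXiv:1408.3800, 2014.

[10] C. Nair and L. Xia, "On three-receiver more capable channels," in *Proc. IEEE ISIT*, 2012.

[11] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," in *Proc. IEEE ISIT*, 2017.

[12] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[13] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] V. Guruswami, *List Decoding of Error-Correcting Codes*. Springer, 2004.

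[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
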